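\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Lw}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmu}{\tilde{\mu}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Lower Bounds on the Number of SOR Parameters for 2-Cyclic Matrices with Squared Jacobi Spectra on Circular Arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
When the Jacobi eigenvalues of a consistently ordered 2-cyclic matrix lie on a complex segment $[-\tmu,\tmu]$, optimal SOR converges at a rate of order $\sqrt{\eps}$, where $\eps=|1-\tmu|$, with a phase factor found by Hocking and Greif. We determine what it takes to keep this rate when the segment $[0,\tmu^2]$ containing the squared eigenvalues is bent into a circular arc that meets it at an angle $\phi$. We allow red--black SOR to cycle through $m$ arbitrary complex parameters, and we assume that the squared eigenvalues fill the arc densely enough and that the direction from $\tmu^2$ to $1$ stays away from the arc. However small the fixed angle $\phi>0$, every fixed $m$ gives a rate of only $\mathcal O(\eps)$. The square root returns at the sharp threshold $m\sim\log(1/\eps)/(4\log\cot(\phi/4))$. Below the threshold we find the exponent of the optimal rate. Above it we find the leading constant, which is determined by an elliptic integral. We also show that, under the same condition on the direction, $\mathcal O(\log(1/\eps))$ parameters suffice for every analytic arc from $0$ to $\tmu^2$ of fixed shape. All rates are asymptotic and refer to exact arithmetic.
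\end{abstract}

\vskip 2mm
\noindent{\bf Keywords.} successive overrelaxation (SOR), complex relaxation parameters, periodic iterations, lower bounds, potential theory, Blaschke products

\vskip 2mm
\noindent{\bf Mathematics Subject Classification.} 65F10, 30E10, 41A17

\section{Introduction}

Successive overrelaxation (SOR) is one of the oldest iterations for a linear system $A\mathbf x=\mathbf b$. We consider complex matrices that are consistently ordered and 2-cyclic, written in the red--black form
\begin{equation}\label{eq:A}
A=\begin{bmatrix}D_1&A_{12}\\ A_{21}&D_2\end{bmatrix}=D-E-F.
\end{equation}
Here $D=\operatorname{diag}(D_1,D_2)$ is nonsingular, and $E$ and $F$ are strictly block lower and upper triangular. Diagonal blocks $D_1,D_2$ give point SOR and general ones give block SOR; our analysis covers both. The Jacobi and SOR iteration matrices are
\[
\J=D^{-1}(E+F),\qquad \Lw_\omega=(D-\omega E)^{-1}\bigl(\omega F+(1-\omega)D\bigr).
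\]
We write $\sigma(M)$ for the spectrum of a matrix $M$, $\rho(M)$ for its spectral radius, and $R_\infty(M)=-\log\rho(M)$ for the associated asymptotic rate of convergence.

Suppose that $\sigma(\J)$ lies on a segment $[-\tmu,\tmu]$ and contains its endpoints, and put $\eps=|1-\tmu|$. For real $\tmu\to1^-$, the theory of Young and Varga \cite{Young,Varga} shows that one well-chosen parameter raises the rate from order $\eps$ to order $\sqrt\eps$. Complex parameters have been studied at least since \cite{Kredell}, and Hocking and Greif \cite{HG} recently obtained, for complex $\tmu\to1$,
\begin{equation}\label{eq:HG}
R_\infty(\Lw_{\omega_{\rm opt}})\sim2\sqrt2\,\sin\Bigl(\frac\delta2\Bigr)\sqrt\eps,\qquad \delta=|\Arg(\tmu-1)|.
\end{equation}
They close by asking when this speed survives for spectra that are not segments.

Their hypothesis says that $\sigma(\J^2)\subseteq\tmu^2[0,1]$. In this paper we keep the endpoints of $[0,1]$ and bend it. The simplest such deformation is the circular arc
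\begin{equation}\label{eq:arc}
\Gamma_\phi=\bigl\{(1+te^{i\phi})^{-1}:0\le t\le\infty\bigr\},\qquad 0<\phi<\pi,
\end{equation}
which meets its chord at the angle $\phi$. (Its mirror image is handled by complex conjugation.) Since one parameter will turn out not to be enough, we give the method more freedom.

\begin{definition}
An $m$-cycle is the SOR iteration in which successive sweeps use $\omega_1,\dots,\omega_m\in\C$, repeated periodically. The optimal rate per sweep of an $m$-cycle is
\[
R_m=\sup_{\omega_1,\dots,\omega_m\in\C}\ \frac1m R_\infty(\Lw_{\omega_m}\cdots\Lw_{\omega_1}).
\]
\end{definition}

\noindent We ask how large $m$ must be for $R_m$ to be of order $\sqrt\eps$. Measure the phase from the tangent of the arc, so that $\delta=|\Arg(e^{-i\phi}(\tmu-1))|$, and put
\begin{equation}\label{eq:constants}
\kappa=\cot^2\frac\phi4,\qquad m_*=\frac{\log(1/\eps)}{2\log\kappa},\qquad
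R_*=2\sqrt2\,\cos\Bigl(\frac\phi2\Bigr)\sin\Bigl(\frac\delta2\Bigr)\sqrt\eps.
\end{equation}
Let $\tmu\to1$ with $\delta$ bounded away from zero. Assume that $\sigma(\J^2)\subseteq\tmu^2\Gamma_\phi$ contains $\tmu^2$ and leaves no gap on the arc longer than a small multiple of $m^{-4}$. Theorem~\ref{thm:main} shows that $R_m\le C\kappa^m\eps/m$. It also shows that if $m/m_*\to\tau$, then
\begin{equation}\label{eq:summary}
R_m=\eps^{1-\tau/2+o(1)}\quad(0<\tau\le1),\qquad\quad R_m=(1-\ell+o(1))R_*\quad(1\le\tau\le\infty).
\end{equation}
Here $\ell\in[0,1]$ is the solution of $S(\ell)=\tau^{-1}\log\kappa$, where
\begin{equation}\label{eq:S}
S(\ell)=\int_0^\ell\frac{2a}{\sqrt{1+a^2v^2}}\sqrt{\frac{\ell^2-v^2}{1-v^2}}\,dv,\qquad a=\cot\frac\phi2.
\end{equation}
This function is continuous and strictly increasing, from $S(0)=0$ to $S(1)=2\operatorname{arsinh}a=\log\kappa$. Thus no cycle of bounded length extends \eqref{eq:HG} to these arcs, while a logarithmic length is both necessary and sufficient for a rate of order $\sqrt\eps$. Sufficiency extends to all analytic arcs from $0$ to $1$ (Theorem~\ref{thm:general}).

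The closest earlier work on SOR is that of Hadjidimos and Stylianopoulos \cite{HS}. For a large class of spectral sets, they show that semi-iterative acceleration strictly improves on stationary complex SOR unless the outer boundary is an ellipse, and that accelerating Gauss--Seidel is optimal. The resulting rate is a value of a Green function \cite{ENV}; for our arc it is asymptotic to $R_*$. Their comparison does not include cycles. Varying relaxation parameters go back to \cite{GV}. Goujaud et al.\ \cite{Goujaud} analyze heavy-ball iterations with periodic step sizes on unions of real intervals, by means of a polynomial that maps the spectrum into $[-1,1]$. We use the same device, but no nonconstant polynomial maps a circular arc into $[-1,1]$. We therefore need endpoint estimates for polynomials that are \emph{nearly} real on the arc. The corresponding extremal problems without this constraint are well understood; see \cite{KNT,CERZ}. We are not aware of an earlier threshold or rate law of the form \eqref{eq:summary}.

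Section~\ref{sec:conv} contains the analysis. Section~\ref{sec:example} applies it to an eddy current problem, where a complex shift produces a nearly semicircular spectrum. Section~\ref{sec:conc} discusses the limits of the results.

\section{Convergence Analysis}\label{sec:conv}

We first turn $R_m$ into an extremal problem for polynomials, and then prove the facts from complex analysis that are needed to solve it. The positive constants $C,c$ may change from line to line and may depend on quantities that have been fixed, but never on $m$ or $\eps$.

Let $G\ge0$ be the Green function of $[-1,1]$ with pole at infinity:
\[
\cosh G(w)=\tfrac12\bigl(|w-1|+|w+1|\bigr),\qquad G(\pm\cosh y)=|\re y|.
\]
It is continuous and subharmonic in $\C$, and $G(w)\le\log(2|w|+2)$. The set $\mathcal E_\gamma=\{G\le\gamma\}$ is a filled ellipse with semiaxes $\cosh\gamma$ and $\sinh\gamma$. The function $\cosh G$ is $1$-Lipschitz and is at least $|w|$. Since $\cosh$ is convex and $\cosh(s+t)\ge(1+t^2/2)\cosh s$ for $s,t\ge0$, we obtain
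\begin{align}
G(w')&\le\gamma+\frac{|w'-w|}{\sinh\gamma}\qquad\text{if } w\in\mathcal E_\gamma,\ \gamma>0,\label{eq:Glip}\\
G(w')&\le G(w)+\sqrt{2|w'-w|},\qquad G(\lambda w)\le G(w)+\sqrt{2|\lambda-1|}.\label{eq:Ghol}
\end{align}
Throughout, we write
\[
\sigma(\J^2)=\tmu^2K,\qquad \zeta=\tmu^{-2}.
\]
In the next lemma, the trace polynomial is the analogue of the one in \cite{Goujaud}. The proof that every admissible polynomial occurs follows the algebraic approach to inverse eigenvalue problems of Friedland \cite{Friedland}.

\begin{lemma}\label{lem:reduce}
For a matrix of the form \eqref{eq:A},
\begin{equation}\label{eq:reduce}
mR_m=\sup\Bigl\{G(P(\zeta))-\max_{z\in K}G(P(z)):\ \deg P\le m,\ P(0)=1\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi=\operatorname{diag}(I,0)$. Then $\Pi\J=\J(I-\Pi)$ and
\[
\Lw_\omega=\bigl(I-\omega(I-\Pi)(I-\J)\bigr)\bigl(I-\omega\Pi(I-\J)\bigr).
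\]
If $\J\mathbf v=\mu\mathbf v$, then $\Pi\mathbf v$ and $(I-\Pi)\mathbf v$ span a subspace invariant under $\Pi$ and $\J$. Passing to the quotient and repeating, we make all the $\Lw_\omega$ block triangular in one basis. A zero Jacobi eigenvalue contributes the diagonal block $1-\omega$, and a pair $\pm\mu\ne0$ contributes
\[
L_\omega(\mu)=\begin{bmatrix}1-\omega&\omega\mu\\ \omega(1-\omega)\mu&1-\omega+\omega^2\mu^2\end{bmatrix}.
\]
By continuity of the spectral radius, we may restrict the supremum defining $R_m$ to cycles with $d:=\prod_j(1-\omega_j)\ne0$. The product $L_{\omega_m}(\mu)\cdots L_{\omega_1}(\mu)$ has determinant $d^2$. Its trace is even in $\mu$, as conjugation by $Z=\operatorname{diag}(1,-1)$ shows, and so equals $2dP(\zeta\mu^2)$ with $\deg P\le m$ and $P(0)=1$. Hence
\[
\log\rho(\Lw_{\omega_m}\cdots\Lw_{\omega_1})=\log|d|+\max_KG(P).
\]
At $\mu=1$ every factor fixes $(1,1)^T$, so $P(\zeta)=(d+d^{-1})/2$. Thus $-\log|d|\le G(P(\zeta))$, with equality if $|d|\le1$.

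It remains to realize any given $P$ by a cycle with $|d|\le1$. Since $\Lw_0=I$, we may suppose that $\deg P=m$. Put
\[
M(v)=v^2L_{1/v}(\mu)=\begin{bmatrix}v(v-1)&v\mu\\(v-1)\mu&v(v-1)+\mu^2\end{bmatrix},\qquad
M_0(v)=\begin{bmatrix}v^2&v\mu\\ v\mu&v^2+\mu^2\end{bmatrix}.
\]
We seek $v_1,\dots,v_m$ for which
\begin{equation}\label{eq:trace}
\tr\bigl(M(v_m)\cdots M(v_1)\bigr)=\mu^{2m}+\sum_{k=1}^mc_k(v_1,\dots,v_m)\mu^{2m-2k}
\end{equation}
is the monic multiple of $P(\zeta\mu^2)$. As $\deg c_k\le2k$, we homogenize the $k$th of these $m$ equations to degree $2k$. The resulting system has a solution in complex projective $m$-space.

A solution at infinity would be a nonzero vector $(v_j)$ with $\tr(M_0(v_m)\cdots M_0(v_1))=\mu^{2m}$. Setting $\mu=0$ shows that the number $k$ of vanishing $v_j$ is positive. Since $M_0(0)=\mu^2\operatorname{diag}(0,1)$, the trace is then $\mu^{2k}(\prod_{v_j\ne0}v_j^2+\mathcal O(\mu))$. This forces $k=m$, a contradiction. The system therefore has a solution in $\C^m$.

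At $\mu=0$, \eqref{eq:trace} equals $2\prod_jv_j(v_j-1)$, which is nonzero because $P(0)\neq0$. So $\omega_j=1/v_j$ is a cycle with $d\ne0$ and polynomial $P$. Finally, $M(1-v)=ZM(v)^TZ$. Replacing $v_j$ by $1-v_{m+1-j}$ thus preserves \eqref{eq:trace} and inverts $d$, and we can arrange $|d|\le1$.
\end{proof}

We call the difference in \eqref{eq:reduce} the \emph{gain} of $P$. By an \emph{analytic arc} we mean an arc $\Gamma$ from $0$ to $1$ with a conformal map $x=x(z)$, defined near $\Gamma$, that takes $\Gamma$ onto $[-1,1]$ and satisfies $x(0)=-1$, $x(1)=1$. Define $\phi$ by $x'(1)=|x'(1)|e^{-i\phi}$. We assume from now on that
\begin{equation}\label{eq:phase}
\eps=|1-\tmu|\to0,\qquad \delta=|\Arg(e^{-i\phi}(\tmu-1))|\ge\delta_0>0.
\end{equation}
Write $x(\zeta)=\cosh y$, with $y$ small and $\re y>0$. Then $y^2\sim4x'(1)(1-\tmu)$, so
\begin{equation}\label{eq:y}
|y|\sim2\sqrt{|x'(1)|\,\eps},\qquad \re y\sim|y|\sin(\delta/2).
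\end{equation}
All our constructions end with the following correction at the endpoints.

\begin{lemma}\label{lem:correct}
Fix a neighborhood $U$ of an analytic arc $\Gamma$. Let $f$ be analytic in $U$, and suppose that on $\Gamma$ it is real with $|f|\le|x|$. Let $Q$ be a polynomial of degree at most $m$, $m\ge1$, with $|Q-f|\le\eta$ in $U$. Then there is a polynomial $P$ of degree at most $m$ with
\[
|P-f|\le C\eta\,|1-x^2|
\]
in a fixed smaller neighborhood of $\Gamma$. Moreover, $P(\Gamma)$ lies in the convex hull of $\pm1$ and a disk $|w|\le C\eta$. In particular, $G(P)\le C\eta$ on $\Gamma$.
\end{lemma}

\begin{proof}
Subtract from $Q$ the linear polynomial that interpolates $Q-f$ at $z=0,1$, and apply the maximum modulus principle to $(P-f)/(1-x^2)$. On $\Gamma$ we have $1-x^2\le2(1-|f|)$, so $P=|f|\operatorname{sign}f+(1-|f|)w$ with $|w|\le C\eta$. The last assertion follows from the convexity of the ellipses $\mathcal E_\gamma$.
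\end{proof}

We now specialize to $\Gamma=\Gamma_\phi$, and introduce coordinates $x$ and $\xi$ by
\[
\frac1z=1+e^{i\phi}\,\frac{1-x}{1+x},\qquad x=\frac{\xi+\xi^{-1}}2.
\]
Here $x'(1)=2e^{-i\phi}$, so the two meanings of $\phi$ agree, and \eqref{eq:y} gives
\begin{equation}\label{eq:Rstar}
R_*\sim\cos(\phi/2)\re y.
\end{equation}
The circle $|\xi|=1$ corresponds to $\Gamma_\phi$, the disk $|\xi|<1$ to its complement in the sphere, and $\xi=e^{-y}$ to $z=\zeta$. The point $z=\infty$ corresponds to $x=-ia$ and to $\xi=ip$, where $p=\tan(\phi/4)$.

We keep the name of a function when changing coordinates. The polynomials $P$ of degree at most $m$ in $z$ are then exactly the rational functions of $\xi$ that are invariant under $\xi\mapsto1/\xi$ and have poles only at $(ip)^{\pm1}$, of order at most $m$. The function $P^*(\xi)=\overline{P(\bar\xi)}$ equals $\overline P$ on the unit circle, and its only possible pole in the disk is $-ip$. Both poles are cancelled by the $m$th power of the Blaschke product
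\[
\Theta(\xi)=\frac{\xi^2+p^2}{1+p^2\xi^2}.
\]
Note that $\min_{[-1,1]}\Theta=\Theta(0)=1/\kappa$.

The spectrum of a matrix is finite, so we must pass from $K$ to the whole arc. The components of $\Gamma\setminus K$ will be called \emph{gaps}.

\begin{lemma}\label{lem:sample}
There is $c_0=c_0(\phi)>0$ with the following property. Suppose that
\begin{equation}\label{eq:gaps}
1\in K\subseteq\Gamma_\phi,\qquad\text{and every gap has length at most }c_0m^{-4}.
\end{equation}
If $\deg P\le m$ and $G(P)\le\gamma$ on $K$, then on $\Gamma_\phi$
\[
|P|\le2\cosh\gamma,\qquad |\im P|\le2\sinh\gamma,\qquad G\Bigl(\frac{1+x}2\,P\Bigr)\le\gamma.
\]
In addition, $|P(z)-P(1)|\le Cm^2|z-1|\cosh\gamma$ for $|z-1|\le cm^{-2}$.
\end{lemma}

\begin{proof}
For real $\theta$ let $V=(e^{i\theta}P+e^{-i\theta}P^*)/2$, which equals $\re(e^{i\theta}P)$ on the arc. Write $\|V\|$ for its maximum modulus there. The maximum modulus principle gives $|V|\le\|V\||\Theta|^{-m}$ in the disk. Hence $|V|\le C\|V\|$ for $e^{-c/m}\le|\xi|\le1$, a region that covers all $x$ within a distance of order $m^{-2}$ from $[-1,1]$. By Cauchy's estimates,
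\[
|dV/dx|\le Cm^2\|V\|,\qquad |d^2V/dx^2|\le Cm^4\|V\|
\]
within a distance $cm^{-2}$ from $[-1,1]$.

Let $h=\max_{w\in\mathcal E_\gamma}\re(e^{i\theta}w)$, so that $|V|\le h$ on $K$. If $c_0$ is small, the bound on the first derivative gives $\|V\|\le h+\|V\|/2$. Thus $P(\Gamma_\phi)\subseteq2\mathcal E_\gamma$, which proves the first two inequalities. With the derivative bound, it also proves the final assertion.

On a gap $x_1<x<x_2$ whose endpoints are in $K$, the error formula for linear interpolation gives, for small $c_0$,
\[
|V|\le h+Cm^4h\,(x-x_1)(x_2-x)\le h\Bigl(1+\frac{1-x}2\Bigr).
\]
Hence $\frac{1+x}2|V|\le h$ there. On a gap containing $x=-1$ the same inequality follows from $x\le0$ and $\|V\|\le2h$. As $\theta$ is arbitrary, $\frac{1+x}2P\in\mathcal E_\gamma$ on the arc.
\end{proof}

The elliptic integral \eqref{eq:S} comes from an equilibrium problem, which we solve next. Let $g(\xi,t)=\log|(1-\bar t\xi)/(\xi-t)|$ be the Green function of the unit disk.

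\begin{lemma}\label{lem:equilibrium}
For $0<\ell<1$ there are $\beta\in(0,1)$ and a positive measure $\nu$ with bounded density on $[-\beta,\beta]$ whose potential $u(\xi)=\int g(\xi,t)\,d\nu(t)$ satisfies
\begin{gather}
2u+\log\Theta\ge-S(\ell)\ \text{ on }[-1,1],\quad\text{with equality on }[-\beta,\beta],\label{eq:equil}\\
-u'(1)=\int\frac{1+t}{1-t}\,d\nu(t)=(1-\ell)\cos\frac\phi2,\label{eq:slope}
\end{gather}
where the derivative is taken along the real axis.
\end{lemma}

\begin{proof}
Define $b>1$ and $\beta\in(0,1)$ by $\ell^2=(b^2-1)/(b^2+a^2)$ and $b=(\beta+\beta^{-1})/2$. Using the principal square root, put
\[
W(\xi)=\sqrt{\frac{b^2-x^2}{b^2+a^2}},\qquad \Psi=-\frac{\Theta'}{2\Theta}\,(1-W),\qquad u(\xi)=\re\int_1^\xi\Psi(t)\,dt
\]
in the closed unit disk slit along $[-\beta,\beta]$. There $\Psi$ is analytic because $W(\pm ip)=1$, and bounded because $\Theta'(0)=0$ and $W=\mathcal O(1/|\xi|)$. Along the unit circle $W$ is real and $d\log\Theta$ is imaginary, so $u$ is single-valued and vanishes on the circle. Since $u(\bar\xi)=u(\xi)$, it extends continuously across the slit.

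On the upper side of the slit, $W\Theta'/\Theta=i|W\Theta'/\Theta|$. The jump of the normal derivative of $u$ therefore gives $-\Delta u=2\pi\nu$, where $d\nu=(2\pi)^{-1}|W\Theta'/\Theta|\,dt$ on $[-\beta,\beta]$. Thus $u$ is the Green potential of $\nu$. Equation \eqref{eq:slope} follows from $\Theta'(1)=2\cos(\phi/2)$ and $W(1)=\ell$.

On $[-1,1]$ the function $2u+\log\Theta$ is even, vanishes at $1$, and has derivative $(\Theta'/\Theta)\re W$. It is therefore increasing on $[\beta,1]$ and equal to $-\int_\beta^1W\,d\log\Theta$ on $[-\beta,\beta]$. Substitute $v^2=(x^2-1)/(x^2+a^2)$. Direct calculation gives
\[
\frac{(1-\Theta)^2}{4\Theta}=a^2v^2,\qquad W^2=\frac{\ell^2-v^2}{1-v^2}.
\]
So $-\log\Theta=2\operatorname{arsinh}(av)$, and $\int_\beta^1W\,d\log\Theta=S(\ell)$.
\end{proof}

We discretize $\nu$ by the zeros of a Blaschke product that satisfies an exact orthogonality relation. Relations of this kind are familiar from best $L^2$ rational approximation of Markov functions \cite{BSW}.

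We use the following theorem of Gonchar and Rakhmanov \cite{GR}. Let $v_m$ be positive continuous weights on a compact interval, with $-(2m)^{-1}\log v_m\to\Phi$ uniformly. Let $q$ be the monic orthogonal polynomial of degree $n$ for $v_m\,dt$, where $n/m$ has a finite positive limit. Then the zero counting measures of $q$, divided by $m$, converge weakly to a measure $\nu_1$ of finite energy, and there is a constant $\mathcal F$ such that
\begin{equation}\label{eq:GR}
\int\log\frac1{|t-s|}\,d\nu_1(s)+\Phi(t)\ge\mathcal F,\qquad -\frac1{2m}\log\int q^2v_m\,dt\to\mathcal F.
\end{equation}
Outside a set of capacity zero, the inequality holds on the interval and is an equality on the support of $\nu_1$.

\begin{lemma}\label{lem:blaschke}
Fix $\ell\in(0,1)$ and $r\in(\beta,1)$. Let $w_m$ be even, positive, continuous weights on $[-r,r]$ with $m^{-1}\log w_m\to-\log\Theta$ uniformly. There are odd Blaschke products $B(\xi)=\prod_{j=1}^n(\xi-t_j)/(1-t_j\xi)$, depending on $m$ and with $t_j\in(-r,r)$, for which the following hold with $N_m=\int_{-r}^rB^2w_m\,dt$.
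\begin{itemize}
\item[(i)] For $|\xi|<1/r$, and for every $k$ analytic in the closed unit disk,
\begin{equation}\label{eq:orth}
\int_{-r}^r\frac{B(t)w_m(t)}{1-t\xi}\,dt=B(\xi)\int_{-r}^r\frac{B(t)^2w_m(t)}{1-t\xi}\,dt,\qquad
\Bigl|\int_{-r}^rBkw_m\,dt\Bigr|\le\frac{N_m}{1-r}\max_{|t|=1}|k|.
\end{equation}
\item[(ii)] As $m\to\infty$, we have $N_m=e^{mS(\ell)+o(m)}$, $n=\mathcal O(m)$, and $B'(1)/m\to(1-\ell)\cos(\phi/2)$. Also, $m^{-1}\log|B|\to-u$ uniformly on each circle $|\xi|=r_1$ with $r<r_1<1$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Proof of claim (i).} Choose odd integers $n$ such that $n/m$ tends to the mass of $\nu$. The nondecreasing $n$-tuples in $[-r,r]$ with $t_{n+1-j}=-t_j$ form a compact convex set. Given such a tuple, put $\tilde q(t)=\prod_j(1-t_jt)$, and map the tuple to the ordered zeros of the $n$th monic orthogonal polynomial $q$ for the even weight $w_m/\tilde q^2$. This is a continuous self-map, so it has a fixed point by Brouwer's theorem. For this fixed point let $B=q/\tilde q$.

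For $\xi\ne0$, the polynomial $\tilde q(t)-B(\xi)q(t)$ vanishes at $t=1/\xi$. Hence $(1-B(\xi)B(t))/(1-t\xi)$ is a polynomial in $t$ of degree less than $n$, divided by $\tilde q(t)$. Its integral against $Bw_m$ is zero by orthogonality. This is the identity in \eqref{eq:orth}, which extends to $\xi=0$ by continuity. For $|\xi|=1$ its right-hand side has modulus at most $N_m/(1-r)$. The inequality now follows from Cauchy's formula
\[
k(t)=\frac1{2\pi}\int_0^{2\pi}\frac{k(e^{-i\theta})}{1-te^{i\theta}}\,d\theta.
\]

\noindent\emph{Proof of claim (ii).} Pass to any subsequence along which the counting measures of the $t_j$, divided by $m$, have a weak limit $\nu_1$. Then \eqref{eq:GR} applies to $v_m=w_m/\tilde q^2$, with
\[
\Phi(t)=\tfrac12\log\Theta(t)+\int\log(1-st)\,d\nu_1(s).
\]
If $u_1$ is the Green potential of $\nu_1$, it says that $u_1+\frac12\log\Theta\ge\mathcal F$, with equality on the support of $\nu_1$, outside a set that is null for both $\nu$ and $\nu_1$. These measures have the same mass. Together with \eqref{eq:equil}, this gives
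\[
\int\bigl(u_1+\tfrac12\log\Theta\bigr)\,d(\nu_1-\nu)\le0,\qquad \int\bigl(u+\tfrac12\log\Theta\bigr)\,d(\nu-\nu_1)\le0.
\]
Adding, we find that the Green energy of $\nu_1-\nu$ is nonpositive. Green energy is positive definite \cite[Section~II.5]{ST}, so $\nu_1=\nu$ and $\mathcal F=-S(\ell)/2$. The assertions follow from \eqref{eq:GR} and the formulas $\log|B(\xi)|=-\sum_jg(\xi,t_j)$ and $B'(1)=\sum_j(1+t_j)/(1-t_j)$.
\end{proof}

For $p<r<1$, let $\mathcal C_r$ be the positively oriented boundary of the half disk $\{|t|<r,\ \im t>0\}$. It consists of the diameter $[-r,r]$ and a semicircle, and it separates $ip$ from $-ip$. On the semicircle, $|\Theta|\to1$ uniformly as $r\to1$. This contour gives both the restrictions on nearly real polynomials and the means of constructing them.

\begin{lemma}\label{lem:real}
Let $P$ denote a polynomial in $z$ of degree at most $m$.
\begin{itemize}
\item[(i)] For $z$ in a fixed neighborhood of $1$,
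\[
|P(z)-P(1)|\le C\kappa^m|z-1|\max_{\Gamma_\phi}|\im P|.
\]
\item[(ii)] Fix $\ell\in(0,1)$. There is $r_1$ with $\max(p,\beta)<r_1<1$ such that any sequence of polynomials with $|P|\le C$ and $|\im P|\le Ce^{-mS(\ell)}$ on $\Gamma_\phi$ satisfies $\log|P|\le mu+o(m)$, uniformly on $|\xi|=r_1$, as $m\to\infty$.
\item[(iii)] Let $k_0,k_1$ be analytic in the closed unit disk, and let
\[
H(\xi)=\oint_{\mathcal C_r}\frac{k_0(t)+\xi k_1(t)}{1-t\xi}\,\Theta(t)^{-m}\,dt,\qquad|\xi|<1/r.
\]
Then $Q=\frac12(H(\xi)+H(1/\xi))$ is a polynomial in $z$ of degree at most $m$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $k=(P-P^*)\Theta^m$ is analytic in the closed unit disk, where it satisfies $|k|\le2\max_{\Gamma_\phi}|\im P|$.

\vskip 2mm
\noindent\emph{Proof of claim (i).} Choose $r$ so that $|\Theta|\ge1/\kappa$ on $\mathcal C_r$, and fix $r_1\in(r,1)$. Since $P^*$ is analytic inside $\mathcal C_r$, the principal part of $P$ at $ip$ is
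\[
\Lambda(\xi)=-\frac1{2\pi i}\oint_{\mathcal C_r}\frac{k(t)\Theta(t)^{-m}}{t-\xi}\,dt,\qquad|\xi|>r.
\]
The function $P(\xi)-\Lambda(\xi)-\Lambda(1/\xi)$ has no poles on the sphere and is thus constant. So $P$ is within $C\kappa^m\max_{\Gamma_\phi}|\im P|$ of a constant for $r_1\le|\xi|\le1/r_1$. This annulus corresponds to a fixed neighborhood of $\Gamma_\phi$, and Cauchy's estimate in the $z$-plane proves the claim.

\vskip 2mm
\noindent\emph{Proof of claim (ii).} Choose $r>\max(p,\beta)$ so that $|\Theta|\ge e^{-S(\ell)}$ on $|t|=r$, and fix $r_1\in(r,1)$. For each $m$, let $\xi$ maximize $\log|P|-mu$ on $|\xi|=r_1$. Apply Lemma~\ref{lem:blaschke} with
\[
w_m(t)=\Theta(t)^{-m}\,|t^2-\xi^2|^{-2}.
\]
By the residue theorem,
\[
B(\xi)P(\xi)=\frac1{2\pi i}\oint_{|t|=1}\frac{BP}{t-\xi}\,dt-\frac1{2\pi i}\oint_{\mathcal C_r}\frac{Bk\Theta^{-m}}{t-\xi}\,dt.
\]
The unit circle and the semicircle contribute $\mathcal O(1)$. On the diameter,
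\[
\frac{\Theta(t)^{-m}}{t-\xi}=(t+\xi)(t^2-\bar\xi^2)\,w_m(t),
\]
so by \eqref{eq:orth} its contribution is at most $CN_me^{-mS(\ell)}=e^{o(m)}$. Since $\log|B(\xi)|=-mu(\xi)+o(m)$, the claim follows.

\vskip 2mm
\noindent\emph{Proof of claim (iii).} By the residue theorem, $H$ is a linear combination of $t$-derivatives, of order less than $m$, of $(k_0(t)+\xi k_1(t))/(1-t\xi)$ at $t=ip$. It is therefore rational and finite at infinity, and its only possible pole is $1/(ip)$, of order at most $m$. Thus $Q$ has the symmetry and the poles that characterize polynomials of degree at most $m$.
\end{proof}

\begin{remark}
Claim (i) explains the threshold. By \eqref{eq:Glip}, moving a distance $\eps$ away from $\mathcal E_\gamma$ can increase $G$ by an amount of order $\sqrt\eps$ only if $\gamma=\mathcal O(\sqrt\eps)$. A cycle must therefore flatten the arc almost completely, and each additional parameter flattens it by a factor of about $\kappa$ at best.
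\end{remark}

\noindent With these lemmas in hand, we turn to the main theorem.

\begin{theorem}\label{thm:main}
Fix $\phi\in(0,\pi)$. Consider a sequence of matrices \eqref{eq:A} with $\sigma(\J^2)=\tmu^2K$, and a sequence of cycle lengths $m\ge1$, that satisfy \eqref{eq:phase} and \eqref{eq:gaps}. Let $\kappa$, $m_*$, $R_*$ and $S$ be given by \eqref{eq:constants} and \eqref{eq:S}.
\begin{itemize}
\item[(i)] For sufficiently small $\eps$, we have $R_m\le C\kappa^m\eps/m$, where $C$ depends only on $\phi$.
\item[(ii)] If $m/m_*\to\tau\in(0,1]$, then $R_m=\eps^{1-\tau/2+o(1)}$.
\item[(iii)] If $m/m_*\to\tau\in[1,\infty]$, then $R_m/R_*\to1-\ell_\tau$, where $S(\ell_\tau)=\tau^{-1}\log\kappa$.
\end{itemize}
The conclusions also hold if $\phi$ varies along the sequence and tends to a limit in $(0,\pi)$, with $\ell_\tau$ computed for the limiting angle.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduce}, we must estimate the largest gain. Given $P$, we write $\gamma=\max_KG(P)$. Note that $\sqrt\eps=\kappa^{-m_*}$.

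\vskip 2mm
\noindent\emph{Proof of claim (i).} Lemmas~\ref{lem:sample} and \ref{lem:real}(i) give $|P(\zeta)-P(1)|\le C\kappa^m\eps\sinh\gamma$. If $\gamma=0$, the gain is zero. Otherwise it is at most $C\kappa^m\eps$, by \eqref{eq:Glip}.

\vskip 2mm
\noindent\emph{Proof of claim (ii).} In view of claim (i), it suffices to obtain a gain of at least $c\kappa_1^m\eps$ for each fixed $\kappa_1\in(1,\kappa)$. Choose $r\in(p,1)$ so that $|\Theta|^{-1}<\kappa/\kappa_1$ on $|t|=r$, and put
\[
H(\xi)=\frac1N\oint_{\mathcal C_r}\frac{\xi\,\Theta(t)^{-m}}{1-t\xi}\,dt,\qquad N=\int_{-r}^r\frac{\Theta(t)^{-m}}{1-t^2}\,dt=\kappa^{m+o(m)}.
\]
Let $Q$ be the polynomial of Lemma~\ref{lem:real}(iii). In a fixed neighborhood of the arc, the semicircle contributes $\mathcal O(\kappa_1^{-m})$ to $Q$. Since $\Theta$ is even, the diameter contributes
\[
f=\frac xN\int_{-r}^r\frac{(1-t^2)\,\Theta(t)^{-m}}{(1-t^2)^2+4t^2(1-x^2)}\,dt.
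\]
This function is analytic and bounded near the arc, uniformly in $m$. On the arc it is real with $|f|\le|x|$. It equals $\pm1$ at $x=\pm1$, and its derivative $f_1$ with respect to $x$ at $x=1$ satisfies $1\le f_1\le C$.

Lemma~\ref{lem:correct} now gives a polynomial $P_0$, equal to $-1$ at $z=0$, such that
\[
P_0(\zeta)=1+\tfrac12f_1y^2(1+o(1)).
\]
It maps the arc into the convex hull of $\pm1$ and the disk $|w|\le\eta$, where $\eta=C\kappa_1^{-m}$. Set
\[
\lambda=\frac{2\eta}{\re y},\qquad y_0=\lambda y,\qquad P=1-\cosh^2(y_0/2)\,(1+P_0).
\]
Then $P=1$ at $z=0$, and $|y_0|=\mathcal O(\eta)$. Also $\lambda\to\infty$, because $\kappa_1<\kappa$ and $\tau\le1$. The affine map that takes $P_0$ to $P$ sends $-1$ to $1$ and $1$ to $-\cosh y_0$. For large $m$ it sends the disk $|w|\le\eta$ into $|w|\le2\eta$. These images all lie in $\mathcal E_{2\eta}$, so $\gamma\le2\eta=\re y_0$.

On the other hand, $-P(\zeta)=\cosh y_0+\frac12f_1y^2(1+o(1))$. Since $w\mapsto\cosh\sqrt w$ is conformal at $0$ with derivative $\frac12$, this equals $\cosh y_1$, where
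\[
y_1^2=y_0^2+f_1y^2(1+o(1)),\qquad y_1=y_0+\frac{f_1y}{2\lambda}(1+o(1)).
\]
The gain is therefore at least $\re(y_1-y_0)\ge c(\re y)^2/\eta\ge c\kappa_1^m\eps$.

\vskip 2mm
\noindent\emph{Proof of claim (iii), upper bound for finite $\tau$.} Put $s=\tau^{-1}\log\kappa$, so that $\sqrt\eps=e^{-ms+o(m)}$. Fix $\ell\in(0,\ell_\tau)$; then $S(\ell)<s$. Take any sequence of polynomials with $\deg P\le m$. For those with $\gamma\ge e^{-mS(\ell)}$, Lemma~\ref{lem:sample} and \eqref{eq:Glip} bound the gain by
\[
Cm^2\eps\coth\gamma\le Cm^2\eps\,e^{mS(\ell)}=o(\sqrt\eps).
\]
For the others, Lemma~\ref{lem:sample} shows that Lemma~\ref{lem:real}(ii) applies. Let $\tilde P=\frac{1+x}2P$. The function $G(\tilde P)$ is subharmonic in $r_1<|\xi|<1$. It is at most $\gamma$ on the outer circle and at most $mu+o(m)$ on the inner one. Since $u$ is harmonic in this annulus and vanishes on the outer circle, the maximum principle gives
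\[
G(\tilde P(\xi))\le\gamma+mu(\xi)+o(m)\log(1/|\xi|).
\]
Take $\xi=e^{-y}$, and use \eqref{eq:slope} and the second inequality of \eqref{eq:Ghol}. We obtain
\[
G(P(\zeta))-\gamma\le m(1-\ell)\cos(\phi/2)\re y+o(m|y|).
\]
By \eqref{eq:y} and \eqref{eq:Rstar}, $\limsup R_m/R_*\le1-\ell$. Now let $\ell\uparrow\ell_\tau$.

\vskip 2mm
\noindent\emph{Proof of claim (iii), lower bound for finite $\tau$.} Since $R_m\ge0$, we may assume $\tau>1$. Fix $\ell\in(\ell_\tau,1)$, so that $S(\ell)>s$. Choose $r>\max(p,\beta)$ with $|\Theta|^{-1}<e^{S(\ell)-s}$ on $|t|=r$. Let $B$ be given by Lemma~\ref{lem:blaschke} with $w_m=\Theta^{-m}$, and put
\[
N=\int_{-r}^r\frac{B^2w_m}{1-t^2}\,dt,\qquad
\psi(\xi)=\frac1N\int_{-r}^r\frac{B^2w_m}{1-t^2\xi^2}\,dt,\qquad
H(\xi)=\frac1{2N}\oint_{\mathcal C_r}\frac{\xi+t}{1-t\xi}\,B\Theta^{-m}\,dt.
\]
Then $\psi(\pm1)=1$ and $|\psi|\le1$ on the unit circle. Moreover, $\psi$ is analytic and uniformly bounded in a fixed larger disk.

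Since $N\ge N_m$, the semicircle contributes $o(\sqrt\eps)$ to $H$ in a fixed annulus about the unit circle. For the diameter, use
\[
\frac{\xi+t}{1-t\xi}=\frac{2x}{1-t\xi}-\frac1\xi.
\]
As $Bw_m$ is odd and $B^2w_m$ is even, \eqref{eq:orth} shows that the diameter contributes exactly $xB(\xi)\psi(\xi)$. The polynomial $Q$ of Lemma~\ref{lem:real}(iii) is thus within $o(\sqrt\eps)$ of
\[
f=\frac x2\bigl(B(\xi)\psi(\xi)+B(1/\xi)\psi(1/\xi)\bigr)
\]
in a fixed neighborhood of the arc. On the arc, $f=x\re(B\psi)$ is real and $|f|\le|x|$. At both endpoints $f=1$, because $B(\pm1)=\pm1$. Lemma~\ref{lem:correct} gives a polynomial $P$, equal to $1$ at $z=0$, with $\gamma=o(\sqrt\eps)$ and $P(\zeta)=f(\zeta)+\mathcal O(\eps)$.

To evaluate $f(\zeta)$, write $B(e^{\pm y})=e^{\pm Y}$, where $Y=B'(1)y+\mathcal O(m|y|^2)\to0$. We also have $\psi(e^{\pm y})=\exp(\pm\psi'(1)y+\mathcal O(\eps))$. Hence
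\[
P(\zeta)=\cosh\bigl(Y+\psi'(1)y\bigr)+\mathcal O(\eps).
\]
By \eqref{eq:Ghol}, the gain is at least $B'(1)\re y-C\sqrt\eps$. Lemma~\ref{lem:blaschke}(ii) and \eqref{eq:Rstar} yield $\liminf R_m/R_*\ge1-\ell$, and we let $\ell\downarrow\ell_\tau$.

\vskip 2mm
\noindent\emph{Proof of claim (iii) for $\tau=\infty$.} Repeating an $m'$-cycle and padding with $\omega=0$ shows that $R_m\ge(1-m'/m)R_{m'}$ for $m'<m$. Taking $m'\sim\tau'm_*$ with arbitrarily large fixed $\tau'$ gives $\liminf R_m/R_*\ge1$.

Conversely, $G(\tilde P)-mg(\xi,ip)-g(\xi,0)$ is subharmonic and bounded above in the unit disk punctured at $0$ and $ip$. It is at most $\gamma$ on the circle, and hence in the disk. Since
\[
g(e^{-y},ip)\sim\frac{1-p^2}{1+p^2}\re y\sim R_*,
\]
\eqref{eq:Ghol} bounds every gain by $(1+o(1))mR_*+C\sqrt\eps$.

\vskip 2mm
\noindent\emph{A varying angle.} The constants in the estimates above can be chosen locally uniformly in $\phi$. If $\phi$ converges, take $S$, $\beta$, $\nu$ and $u$ for the limiting angle, and the coordinates and $\Theta$ for the current one. The weights $w_m$ that we used still satisfy the hypothesis of Lemma~\ref{lem:blaschke} for the limiting angle, because $\log\Theta$ converges uniformly on $[-r,r]$. The rest of the proof is unchanged.
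\end{proof}

\noindent The theorem can be read as a count of parameters.

\begin{corollary}\label{cor:count}
Assume \eqref{eq:phase} and $1\in K\subseteq\Gamma_\phi$, with $\phi$ as in Theorem~\ref{thm:main} and with gaps of length $o(\log^{-4}(1/\eps))$. Fix $\vartheta\in(0,1)$. The least $m$ for which $R_m\ge\vartheta R_*$ satisfies
\[
m\sim\frac{\log(1/\eps)}{2S(1-\vartheta)}.
\]
\end{corollary}

\begin{proof}
Condition \eqref{eq:gaps} eventually holds whenever $m=\mathcal O(m_*)$. Let $\tau_0=\log\kappa/S(1-\vartheta)>1$, computed for the limiting angle, and consider any subsequence and any lengths with $m/m_*\to\tau<\infty$. If $\tau<1$, then $R_m/R_*\to0$ by claim (i) of the theorem. By claim (iii), the limit is less than $\vartheta$ if $1\le\tau<\tau_0$, and greater than $\vartheta$ if $\tau>\tau_0$.
\end{proof}

\begin{remark}
At $\phi=0$ the expression $R_*$ becomes the rate \eqref{eq:HG} of Hocking and Greif, which one parameter attains. For each fixed $\phi>0$, the corollary shows that no positive fraction of $R_*$ is attainable with boundedly many. Some condition on the gaps is unavoidable in such a statement. Indeed, if $K$ has fewer than $m$ points and $\zeta\notin K$, the supremum in \eqref{eq:reduce} is infinite. The constructions themselves use only $K\subseteq\Gamma_\phi$.
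\end{remark}

\noindent We end this section by showing that circular arcs are, in order of magnitude, a worst case among analytic arcs.

\begin{theorem}\label{thm:general}
Fix an analytic arc $\Gamma$ from $0$ to $1$. Consider matrices \eqref{eq:A} with $\sigma(\J^2)=\tmu^2K$ and $K\subseteq\Gamma$, and assume \eqref{eq:phase}. For sufficiently small $\eps$:
\begin{itemize}
\item[(i)] $R_m\ge c\sqrt\eps$ whenever $m\ge C\log(1/\eps)$, where $c,C$ depend only on $\Gamma$ and $\delta_0$.
\item[(ii)] Fix $m$, and suppose that no nonconstant polynomial of degree at most $m$ is real on $\Gamma$. If $1\in K$ and the gaps are shorter than a constant depending on $\Gamma$ and $m$, then $R_m\le C_{\Gamma,m}\,\eps$. For $m=1$, this applies to every $\Gamma\ne[0,1]$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Proof of claim (i).} Let $U$ be a neighborhood of $\Gamma$ on which $x$ is bounded. We use the Bernstein--Walsh approximation theorem \cite[Chapter~IV]{Walsh} in the following form. There are $\theta\in(0,1)$ and a smaller neighborhood on which every bounded analytic $f$ in $U$ is within $C\theta^m\sup_U|f|$ of a polynomial of degree at most $m$.

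Apply this to $f=xT_n(x)$, where $T_n$ is the Chebyshev polynomial and $n$ is the largest odd integer not exceeding $c_1m$. As $\sup_U|f|\le C^{n+1}$, the error is at most $C\theta^{m/2}$ if the constant $c_1>0$ is small enough. For $m\ge C\log(1/\eps)$ it is at most $\sqrt\eps$. Lemma~\ref{lem:correct} gives $P$ with $P(0)=1$ and $G(P)\le C\sqrt\eps$ on $\Gamma$, and with
\[
P(\zeta)=\cosh y\,\cosh ny+\mathcal O(\eps).
\]
By \eqref{eq:Ghol} and \eqref{eq:y}, the gain is at least $n\re y-C\sqrt\eps\ge cm\sqrt\eps$.

\vskip 2mm
\noindent\emph{Proof of claim (ii).} Here constants may depend on $m$. By hypothesis, $\max_\Gamma|\im P|$ is a norm on the finite-dimensional real space of polynomials of degree at most $m$, taken modulo real constants. Hence $|P'|\le C\max_\Gamma|\im P|$ near $\Gamma$. For short gaps this implies $\max_\Gamma|\im P|\le2\max_K|\im P|\le2\sinh\gamma$, where $\gamma=\max_KG(P)$. So $|P(\zeta)-P(1)|\le C\eps\sinh\gamma$, and we conclude as in Theorem~\ref{thm:main}(i). Finally, a nonconstant linear polynomial is real only on a line.
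\end{proof}

\section{Example: eddy current equations in two dimensions}\label{sec:example}

Circular arcs arise when a complex shift enters a coupled system. Consider the model problem
\[
\nabla\times\nabla\times\mathbf e-i\alpha\,\mathbf e=\mathbf f
\]
on the unit square with a perfectly conducting boundary, where $\alpha>0$ is proportional to frequency times conductivity. A standard reformulation writes $\mathbf e$ as a divergence-free field plus a gradient, and discretizes on a staggered grid; see \cite{HA}.

On a uniform grid of size $h$, let $\mathsf G$ be the discrete gradient from interior nodes to interior edges, and let $\mathsf C$ be the discrete curl. Then $\mathsf{CG}=0$, and $\mathsf L=\mathsf G^T\mathsf G$ is the five-point Dirichlet Laplacian. The matrix of the system is
\[
A=\begin{bmatrix}\mathsf C^T\mathsf C+\mathsf G\mathsf G^T-i\alpha I&-i\alpha\mathsf G\\-i\alpha\mathsf G^T&-i\alpha\mathsf L\end{bmatrix},
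\]
and we apply block SOR to it. The constant coefficients permit other fast solvers; we choose them because the spectrum is explicit.

From $D_1\mathsf G=\mathsf G(\mathsf L-i\alpha I)$ we get $D_2^{-1}A_{21}D_1^{-1}A_{12}=(I+i\mathsf L/\alpha)^{-1}$. The nonzero eigenvalues of $\J^2$ are therefore
\[
\frac1{1+i\lambda_{j,k}/\alpha},\qquad \lambda_{j,k}=\frac4{h^2}\Bigl(\sin^2\frac{j\pi h}2+\sin^2\frac{k\pi h}2\Bigr),\qquad1\le j,k<1/h.
\]
Comparison with \eqref{eq:arc} shows that $1\in K\subseteq\Gamma_\phi$, with
\[
\tmu=(1+i\lambda_{1,1}/\alpha)^{-1/2},\qquad\phi=\Arg(\lambda_{1,1}+i\alpha).
\]
Let $\alpha\to\infty$ with $h\le\alpha^{-3/4}$. Then $\lambda_{1,1}\to2\pi^2$, and
\[
\phi\to\frac\pi2,\qquad\delta\to\pi,\qquad\eps\sim\frac{\pi^2}\alpha,\qquad\kappa\to(1+\sqrt2)^2,\qquad R_*\sim\frac{2\pi}{\sqrt\alpha}.
\]
Consecutive numbers $\sqrt{\lambda_{j,j}}$ differ by at most $\sqrt2\pi$, and $v\mapsto(1+iv^2)^{-1}$ is Lipschitz on $[0,\infty)$. The gap next to the origin has length $\mathcal O(\alpha h^2)$. Hence all gaps have length $\mathcal O(\alpha^{-1/2})$, and Theorem~\ref{thm:main} applies to cycles of length $\mathcal O(\log\alpha)$.

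It follows that optimal complex SOR, like every cycle of fixed length, has rate $\mathcal O(1/\alpha)$ for this problem. A rate of order $\alpha^{-1/2}$ requires at least $(1-o(1))m_*$ parameters, where
\[
m_*\sim\frac{\log\alpha}{4\log(1+\sqrt2)}\approx0.284\log\alpha,
\]
and any fixed multiple of $m_*$ greater than one suffices. For the limiting semicircle, \eqref{eq:S} reads
\[
S(\ell)=2\int_0^\ell\sqrt{\frac{\ell^2-v^2}{1-v^4}}\,dv=\frac{\pi\ell^2}2\Bigl(1+\frac{\ell^4}{16}+\frac{21\ell^8}{1024}+\cdots\Bigr).
\]
Table~\ref{tab:count} evaluates the count in Corollary~\ref{cor:count}. About twice the threshold length gives a quarter of the semi-iterative rate, while approaching the full rate is much more expensive.

\begin{table}[ht]
\centering
\begin{tabular}{|c|ccccc|}
\hline
fraction $\vartheta$ of $R_*$&$0.10$&$0.25$&$0.50$&$0.75$&$0.90$\\ \hline
$\lim m/m_*$&$1.31$&$1.95$&$4.47$&$18$&$112$\\
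$\lim m/\log\alpha$&$0.37$&$0.55$&$1.27$&$5.1$&$32$\\ \hline
\end{tabular}
\caption{Least cycle length that attains a given fraction of $R_*$ for the eddy current problem as $\alpha\to\infty$. The entries are rounded values of the formula in Corollary~\ref{cor:count}, not results of numerical experiments.}
\label{tab:count}
\end{table}

\section{Concluding remarks}\label{sec:conc}

The square-root rate of \cite{HG} depends on the straightness of the spectrum. Among densely filled analytic arcs from $0$ to $\tmu^2$ of fixed shape, the segment is the only one on which stationary SOR achieves it. On a circular arc, under \eqref{eq:phase} and \eqref{eq:gaps}, it takes a cycle of at least $(1-o(1))m_*$ parameters, and Theorem~\ref{thm:main} gives the optimal rate on both sides of this threshold. Under \eqref{eq:phase}, no analytic arc requires more than a logarithmic number.

These statements concern spectral radii in the red--black ordering. The parameters of our cycles solve the polynomial system obtained from \eqref{eq:trace}. We have not bounded their size, the growth of the error within a cycle, or the effect of rounding. This does not weaken the lower bounds on $m$, which hold for all complex parameters, but it would matter in an implementation.

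Two questions remain. The first is whether the threshold can be reached with bounded parameters. The second is what replaces $\kappa$ and $S$ for other arcs, where the answer must reflect how nearly real a nonconstant polynomial of given degree can be on the curve.

\end{document}
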